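\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\Rs{\mathcal{R}}
\newcommand\Cs{\mathcal{C}}
\newcommand\Ball{\mathcal{B}}
\newcommand\Xerm{\widehat{X}}
\newcommand\Xtr{\widehat{X}^{\mathrm{trim}}}
\newcommand\Lhat{\widehat{L}}
\newcommand\eps{\epsilon}
\newcommand\norm[1]{\left\|#1\right\|}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{Minimax rates for matrix reconstruction with local max norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the worst-case minimax excess error of matrix reconstruction for every local max norm whose row and column weight sets are convex and permutation invariant. The rate is explicit and covers all aspect ratios and all sample sizes $s\geq n$. The upper bound holds under arbitrary sampling distributions, for a slightly modified empirical risk minimizer. For the norms with interpolation parameter $\gamma$ and radius $\sqrt k$ on $n\times m$ matrices, Foygel, Srebro and Salakhutdinov proved the bound $\sqrt{kn/s}\,(1+\log(n)/\sqrt\gamma)$. We show that the correct rate is $\sqrt{kn/s}+(\sqrt k/\gamma)\min\{1,\sqrt{m\log(m)/s}\}$. We also improve their bound for the unmodified estimator, give a logarithm-free guarantee for their exponent interpolation, and identify the weakest symmetric local max norm that can be learned as fast as the max norm.
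\end{abstract}

\section{Introduction}

Matrix reconstruction asks us to predict the entries of an $n\times m$ matrix from a random sample of them. A common method is to fit the sample within a norm ball. The max norm ball can be learned from few samples under any sampling distribution, while weighted trace norm balls contain more matrices but are harder to learn. Foygel, Srebro and Salakhutdinov \cite{FSS} introduced the local max norms to fill the range between these choices, and proved an upper bound on the excess error for one sub-family.

In this paper, we find how the excess error depends on the choice of local max norm. We give an upper bound in terms of two concave functions that describe the row and column weights, and prove that no estimator can improve on it for any permutation-invariant norm in the family. The main text gives the statements and the ideas. Complete proofs are in the Supplementary Materials.

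\paragraph{Notation} Throughout, $s\geq n\geq m\geq4$, and $\Delta_{[n]}$ is the simplex on $[n]=\{1,\dots,n\}$. We observe i.i.d.\ triples $z_t=(i_t,j_t,y_t)$, $t=1,\dots,s$. The location $(i_t,j_t)$ has distribution $p$, with marginals $p_{i\bullet}$ and $p_{\bullet j}$. The label $y_t$ has an arbitrary distribution given the location; the model of \cite{FSS} is the case $y_t=Y_{i_tj_t}$ for a fixed matrix $Y$. The smoothed marginals are
\[a_i=\tfrac12\left(p_{i\bullet}+\tfrac1n\right),\qquad b_j=\tfrac12\left(p_{\bullet j}+\tfrac1m\right),\]
and we write $a(I)=\sum_{i\in I}a_i$, and likewise for other vectors. The loss $\ell(x,y)$ is $1$-Lipschitz in $x$, for example $|y-x|$. We subtract $\ell(0,y)$ from it, which changes no excess error, so that $|\ell(x,y)|\leq|x|$. Set $L(X)=\E\,\ell(X_{i_1j_1},y_1)$ and $\Lhat(X)=\frac1s\sum_t\ell(X_{i_tj_t},y_t)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

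\subsection{The local max norm}

For $\Rs\subseteq\Delta_{[n]}$ and $\Cs\subseteq\Delta_{[m]}$, the local max norm is
\[\norm{X}_{(\Rs,\Cs)}=\sup_{r\in\Rs,\,c\in\Cs}\norm{\diag(r)^{1/2}X\diag(c)^{1/2}}_{\mathrm{tr}}.\]
We use two facts about convex $\Rs$ and $\Cs$ \cite[Theorems 1 and 2]{FSS}. First,
\begin{equation}\label{eq:factor}
\norm{X}_{(\Rs,\Cs)}=\frac12\inf_{AB^\top=X}\Big(\sup_{r\in\Rs}\sum_ir_i\|A_{(i)}\|_2^2+\sup_{c\in\Cs}\sum_jc_j\|B_{(j)}\|_2^2\Big),
\end{equation}
where $A_{(i)}$ is the $i$th row of $A$. Second, with $K_G$ denoting Grothendieck's constant,
\begin{equation}\label{eq:hull}
\big\{X:\norm{X}_{(\Rs,\Cs)}\leq1\big\}\subseteq K_G\cdot\mathrm{Conv}\Big\{uv^\top:\sup_{r\in\Rs}\sum_ir_iu_i^2\leq1,\ \sup_{c\in\Cs}\sum_jc_jv_j^2\leq1\Big\}.
\end{equation}
Let $\Ball=\{X:\norm{X}_{(\Rs,\Cs)}\leq\sqrt k\}$. The excess error of an estimator $\widetilde X$ is
\[\Exc(\widetilde X)=\E L(\widetilde X)-\inf_{X\in\Ball}L(X).\]
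We write $\Xerm$ for any minimizer of $\Lhat$ over $\Ball$.

\subsection{Existing learning guarantees}

For the max norm, $\Exc(\Xerm)\lesssim\sqrt{kn/s}$ \cite{SS}. For the trace norm weighted by $a$ and $b$, the known bound is $\sqrt{kn\log(n)/s}$ \cite{FSSS}. Between them lie the sets
\[\Rs^\times_\gamma=\{r\in\Delta_{[n]}:r_i\leq\gamma a_i\ \forall i\},\qquad \Cs^\times_\gamma=\{c\in\Delta_{[m]}:c_j\leq\gamma b_j\ \forall j\},\qquad\gamma\geq1.\]
The main theorem of \cite{FSS} (their Theorem 3) states that if $\Rs\supseteq\Rs^\times_\gamma$ and $\Cs\supseteq\Cs^\times_\gamma$, then for the absolute loss
\begin{equation}\label{eq:old}
\Exc(\Xerm)\lesssim\sqrt{\frac{kn}s}\Big(1+\frac{\log n}{\sqrt\gamma}\Big),
\end{equation}
with $\sqrt{\log n}$ in place of $\log n$ when $s\geq n\log n$. We know of no published improvement of \eqref{eq:old} for the intermediate norms, and of no lower bound that depends on $\gamma$.

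Later sharp results concern the two ends of the family. Cai and Zhou \cite{CZ} give minimax results for the max norm in squared error. Liu and Weng \cite{LW} remove the logarithm from bounds for trace norm estimators of a low-rank signal, under conditions on the sampling distribution. Hariri \cite{Hariri} and Yan et al.\ \cite{Yan} obtain optimal sample sizes for exact recovery of incoherent matrices from uniform samples. Here we assume nothing about $p$ or the labels.

\section{Profiles of local max norms}

We describe a set of weights by how much weight it can place on a given fraction of the rows. A \emph{profile} is a concave nondecreasing function $\phi$ on $[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$. A jump at $0$ is allowed. Note that $\phi(x)/x$ is nonincreasing, so $\phi(x)\geq x$. For profiles $\phi$ and $\psi$, let
\[\Rs_\phi=\{r\in\Delta_{[n]}:r(I)\leq\phi(a(I))\ \forall I\},\qquad\Cs_\psi=\{c\in\Delta_{[m]}:c(J)\leq\psi(b(J))\ \forall J\}.\]
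The function $I\mapsto\phi(a(I))$ is monotone and submodular, and $\Rs_\phi$ is its base polytope. Edmonds' greedy formula \cite{Edmonds} therefore gives, for $f\in\R^n_+$,
\begin{equation}\label{eq:choquet}
\rho_\phi(f):=\sup_{r\in\Rs_\phi}\sum_ir_if_i=\int_0^\infty\phi\big(a(\{i:f_i>t\})\big)\,dt.
\end{equation}
This is a classical Lorentz norm of $f$, also known as a distortion risk measure.

\subsection{Existing norms}

The profile $\phi(x)=x$ gives the smoothed weighted trace norm, and $\phi(x)=\mathbf 1\{x>0\}$ gives the max norm. The profile $\min\{1,\gamma x\}$ gives exactly $\Rs^\times_\gamma$. The experiments in \cite{FSS} use a second interpolation, defined with an exponent $\tau\in(0,1)$. With our smoothing it is
\[\Rs^{\exp}_\tau=\{r\in\Delta_{[n]}:r_i\leq a_i^{1-\tau}\ \forall i\},\]
and similarly for $\Cs^{\exp}_\tau$. This set contains $\Rs_\phi$ for $\phi(x)=x^{1-\tau}$.

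\subsection{The critical norm}

The profile
\[\phi_\star(x)=x\sqrt{\log(e/x)}\]
will mark the point at which the max norm rate is lost. It is concave because it is the geometric mean of $x$ and $x\log(e/x)$. It has no tuning parameter and does not depend on the dimension. Since $\phi_\star(x)\lesssim x^{2/3}$, Chebyshev's inequality in \eqref{eq:choquet} gives $\rho_{\phi_\star}(f)\lesssim(\sum_ia_if_i^2)^{1/2}$. So $AB^\top$ has bounded norm as soon as the row lengths of $A$ and $B$ have bounded fourth moments under $a$ and $b$.

\section{Fitting with trimming}

Let $N_{ij}$ be the number of observations at $(i,j)$. We call row $i$ \emph{overloaded} if $N_{i\bullet}>8sa_i$, and column $j$ overloaded if $N_{\bullet j}>8sb_j$. Our estimator is any
\[\Xtr\in\arg\min\big\{\Lhat(X):X\in\Ball,\ X\text{ vanishes on all overloaded rows and columns}\big\}.\]
The added constraints are linear. In the factorized form \eqref{eq:factor} they just delete some rows of $A$ and $B$, and by \eqref{eq:choquet} the penalty for a profile can be evaluated by sorting. Removing over-represented rows is an idea of Feige and Ofek \cite{FO}, and was used for matrix completion by Keshavan, Montanari and Oh \cite{KMO}.

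\section{A learning guarantee and a matching lower bound}

Both of our theorems involve the quantity
\begin{equation}\label{eq:Phi}
\Phi(\phi,\psi)=\max_{1/m\leq x\leq1}\frac{x\,\omega(x)}{\sqrt{\phi(x)\psi(x)}},\qquad\text{where}\quad\omega(x)=\min\bigg\{1,\sqrt{\frac{n+m\log(1/x)}{s}}\bigg\}.
\end{equation}
Informally, a matrix of norm one can have entries of size $1/\sqrt{\phi(x)\psi(x)}$ on a fraction $x$ of the rows and columns. These entries can carry a fraction $x$ of the observations, and $\omega(x)$ is the weakest signal that can be found among them. Taking $x=1$ shows that $\Phi\geq\sqrt{n/s}$.

\subsection{Learning guarantee}

\begin{theorem}\label{thm:upper}
Let $p$ be arbitrary, and suppose that $\Rs\supseteq\Rs_\phi$ and $\Cs\supseteq\Cs_\psi$ for profiles $\phi,\psi$. Then
\[\Exc(\Xtr)\lesssim\sqrt k\;\Phi(\phi,\psi).\]
If $s\geq n\log n$, the same bound holds for $\Xerm$. For every $s\geq n$,
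\[\Exc(\Xerm)\lesssim\sqrt k\,\big(\Phi(\phi,\psi)+\Phi'(\phi,\psi)\big),\qquad\text{where}\quad\Phi'(\phi,\psi)=\frac ns\max_{1/n\leq x\leq1}\frac{x\log(e/x)}{\sqrt{\phi(x)\psi(x)}}.\]
\end{theorem}

\begin{proof}[Proof sketch for Theorem \ref{thm:upper}]
Symmetrization and \eqref{eq:hull} lead to a Gaussian process $\sum_{ij}\sqrt{N_{ij}}\,g_{ij}u_iv_j$. We bound its supremum by an expression with one random variable for each row and each column. We then give each column a random weight of bounded mean, large enough to absorb the fluctuations in that column, and divide its cost between $u$ and $v$ according to $\phi$ and $\psi$. This treats all scales $x$ together, which is why \eqref{eq:Phi} is a maximum and not a sum. The proof is in Section \ref{sec:A}.
\end{proof}

\subsection{Lower bound}

We call a set of weights \emph{symmetric} if it is nonempty, closed, convex and invariant under permutations of the coordinates. When $p$ has uniform marginals, every $\Rs_\phi$ is symmetric. A symmetric set need not have this form, but the next theorem shows that profiles still determine its rate.

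\begin{theorem}\label{thm:lower}
There is a distribution $p$ with uniform marginals for which the following holds under the absolute loss. For any symmetric $\Rs$ and $\Cs$, there are profiles with $\Rs_\phi\subseteq\Rs$ and $\Cs_\psi\subseteq\Cs$ such that every estimator $\widetilde X$ satisfies
\[\Exc(\widetilde X)\gtrsim\sqrt k\;\Phi(\phi,\psi)\]
for some distribution of the labels. The estimator may know $p$ and may output any matrix. If $\Rs$ and $\Cs$ are themselves given by profiles, the bound holds with those profiles.
\end{theorem}

\begin{proof}[Proof sketch for Theorem \ref{thm:lower}]
At each scale $x=4^{-h}$ we hide a signal of strength proportional to $\omega(x)$ in a random fraction $x$ of the columns. A supporting hyperplane argument produces both the amplitudes of these signals and the two profiles. The proof is in Section \ref{sec:B}.
\end{proof}

Thus for all symmetric $\Rs$ and $\Cs$, the minimax excess error over distributions with uniform marginals is
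\[\asymp\sqrt k\,\inf\big\{\Phi(\phi,\psi):\Rs_\phi\subseteq\Rs,\ \Cs_\psi\subseteq\Cs\big\}.\]
For the norms given by fixed profiles $\phi$ and $\psi$, the minimax excess error under the worst $p$ is $\asymp\sqrt k\,\Phi(\phi,\psi)$.

\subsection{Comparison with the existing guarantee}

We first evaluate the rate in the setting of \eqref{eq:old}.

\begin{corollary}\label{cor:gamma}
If $\Rs\supseteq\Rs^\times_\gamma$ and $\Cs\supseteq\Cs^\times_\gamma$, then for every $p$,
\begin{equation}\label{eq:new}
\Exc(\Xtr)\lesssim\sqrt{\frac{kn}s}+\frac{\sqrt k}{\gamma}\min\bigg\{1,\sqrt{\frac{m\log m}s}\bigg\}.
\end{equation}
For all $n,m,s,\gamma$, no estimator has a better worst-case guarantee, up to a constant. The estimator $\Xerm$ satisfies \eqref{eq:new} when $s\geq n\log n$, and satisfies $\Exc(\Xerm)\lesssim\sqrt{kn/s}\,(1+\log(n)/\gamma)$ for all $s\geq n$.

If instead $\Rs\supseteq\Rs^{\exp}_\tau$ and $\Cs\supseteq\Cs^{\exp}_\tau$, then $\Exc(\Xtr)\lesssim\sqrt{k(n+m/\tau)/s}$ and $\Exc(\Xerm)\lesssim\tau^{-1}\sqrt{kn/s}$.
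\end{corollary}

To reach the max norm rate $\sqrt{kn/s}$, the bound \eqref{eq:old} needs $\gamma\gtrsim\log^2n$, or $\gamma\gtrsim\log n$ for large samples. By Corollary \ref{cor:gamma}, the necessary and sufficient condition is
\[\gamma\gtrsim\min\Big\{\sqrt{s/n},\ \sqrt{m\log(m)/n}\Big\}.\]
So $\gamma=\sqrt{\log n}$ is always enough, and $\gamma=1$ is enough when $n\geq m\log m$. (For $\gamma=1$ and $s\geq n\log n$, the upper bound can also be deduced from the spectral norm estimate of Bandeira and van Handel \cite{BvH}.) We can also ask how weak a norm can be, outside this one-parameter family, while keeping the max norm rate.

\begin{corollary}\label{cor:critical}
For $\Rs=\Rs_{\phi_\star}$ and $\Cs=\Cs_{\phi_\star}$, we have $\Exc(\Xtr)\lesssim\sqrt{kn/s}$ for every $p$. Conversely, let $n=m$ and $s\geq n\log(en)$, and let $\Rs=\Cs$ be symmetric. Suppose that the minimax excess error for the absolute loss, over distributions with uniform marginals, is at most $A\sqrt{kn/s}$. Then, for these marginals,
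\[\norm{X}_{(\Rs_{\phi_\star},\Cs_{\phi_\star})}\lesssim A\norm{X}_{(\Rs,\Cs)}\quad\text{for all }X.\]
\end{corollary}

Theorem \ref{thm:lower} uses noisy labels, and we do not claim it for a fixed matrix $Y$. In that model, we can show that our dependence on $\gamma$ is correct for the estimator $\Xerm$ of \cite{FSS}, and that trimming cannot be omitted for small samples.

\begin{proposition}\label{prop:fixed}
Let $n=m$ exceed a universal constant, and use the absolute loss with $\Rs=\Rs^\times_\gamma$ and $\Cs=\Cs^\times_\gamma$. In each case below, the bound holds for some $p$ and some fixed matrix $Y$.
\begin{enumerate}
\item[(a)] If $s\geq n\log n$ and $\gamma\leq\sqrt n$, then $\Exc(\Xerm)\gtrsim\gamma^{-1}\sqrt{kn\log(n)/s}$.
\item[(b)] If $\gamma\geq2$ and $\gamma s/n\leq\log n/(2\log\log n)$, then $\Exc(\Xerm)\geq\sqrt k/4$.
\end{enumerate}
\end{proposition}

For example, take $k=1$ and $\gamma\asymp s/n\asymp(\log n)^{1/3}$. Then the excess error of $\Xerm$ can stay above $1/4$, while that of $\Xtr$ tends to zero.

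\section{Summary}

We have shown that a single explicit quantity governs the worst-case difficulty of learning with symmetric local max norms. It gives the optimal form of the guarantee in \cite{FSS}, covers the exponent interpolation, and identifies $x\sqrt{\log(e/x)}$ as the critical profile for the max norm rate. As in the guarantee of \cite{FSS}, our norms use the true marginals. We have not treated empirical marginals, and we do not claim that the term $\Phi'$ for the untrimmed estimator is sharp.

\appendix
\section*{Supplementary Materials}

We take $k=1$ throughout. For the upper bounds, the general case follows by replacing $\ell(x,y)$ with $\ell(\sqrt k\,x,y)/\sqrt k$. For the lower bounds, it follows by multiplying the labels by $\sqrt k$.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:A}

Let $U_\phi=\{u\in\R^n:\rho_\phi(u^2)\leq1\}$, where the square is entrywise, and define $V_\psi\subseteq\R^m$ in the same way from $b$ and $\psi$. The set $\Ball$ lies in the unit ball of the $(\Rs_\phi,\Cs_\psi)$-norm, so \eqref{eq:hull} gives
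\begin{equation}\label{eq:hull2}
\Ball\subseteq K_G\cdot\mathrm{Conv}\{uv^\top:u\in U_\phi,\ v\in V_\psi\}.
\end{equation}
Since $a\in\Rs_\phi$ and $b\in\Cs_\psi$, we have $\sum_ia_iu_i^2\leq1$ on $U_\phi$ and $\sum_jb_jv_j^2\leq1$ on $V_\psi$.

Call $Q\in\R_+^{n\times m}$ \emph{admissible} if $Q_{i\bullet}\leq a_i$ and $Q_{\bullet j}\leq b_j$ for all $i,j$. For example, $p/2$ and $ab^\top$ are admissible. Each $X\in\Ball$ has $(a,b)$-weighted trace norm at most $1$. Hence
\begin{equation}\label{eq:L1}
|X_{ij}|\leq(a_ib_j)^{-1/2}\leq2n,\qquad\text{and}\qquad\sum_{ij}Q_{ij}|X_{ij}|\leq1\ \text{ for admissible }Q.
\end{equation}
The second bound follows from \eqref{eq:factor} and $|X_{ij}|\leq\frac12(\|A_{(i)}\|_2^2+\|B_{(j)}\|_2^2)$.

We need two lemmas, which are proved below. The $\nu_t$ denote independent uniform signs.

\begin{lemma}\label{lem:regular}
Fix a finite list of locations $(i_t,j_t)$, with at most $16sa_i$ in each row $i$ and at most $16sb_j$ in each column $j$. Then
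\[\frac1s\,\E\sup_{u\in U_\phi,\,v\in V_\psi}\sum_t\nu_tu_{i_t}v_{j_t}\lesssim\Phi(\phi,\psi).\]
\end{lemma}

\begin{lemma}\label{lem:weights}
Fix $q\geq1$, and for $T\geq1$ define
\[\alpha(T)=T\,\phi\big(\max\{1/T,1/q\}\big),\qquad\beta(T)=T\,\psi\big(\max\{1/T,1/q\}\big).\]
Suppose that $Q$ is admissible, $K\geq1$, $1\leq T_{ij}\leq2qK$ and $\sum_{ij}Q_{ij}T_{ij}\leq K$. Then for all $u\in U_\phi$ and $v\in V_\psi$,
\[\sum_{ij}Q_{ij}\alpha(T_{ij})u_i^2\leq2K\qquad\text{and}\qquad\sum_{ij}Q_{ij}\beta(T_{ij})v_j^2\leq2K.\]
\end{lemma}

\paragraph{Overloading is rare} The count $N_{i\bullet}$ is binomial with mean at most $2sa_i$, so
\begin{equation}\label{eq:mgf}
\E e^{N_{i\bullet}}\leq e^{2(e-1)sa_i}\leq e^{4sa_i}.
\end{equation}
The same holds for columns. Conditioning on one observation multiplies this bound by at most $e$. Call $(i,j)$ \emph{bad} if row $i$ or column $j$ is overloaded. Since $a_i,b_j\geq1/(2n)$, Markov's inequality shows that any given location is bad with probability at most
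\[\delta:=2e^{1-2s/n}\lesssim\sqrt{n/s}\leq\Phi,\]
even conditionally on one observation.

\paragraph{The trimmed estimator} Let $S$ be the sample, and let $\Ball_S$ be the set of matrices in $\Ball$ that vanish at all bad locations. Fix $X\in\Ball$, and let $X^S$ be $X$ with its overloaded rows and columns set to zero. This increases no weighted trace norm, so $X^S\in\Ball_S$. By \eqref{eq:L1},
\[\E\Lhat(\Xtr)\leq\E\Lhat(X^S)\leq L(X)+\delta\sum_{ij}p_{ij}|X_{ij}|\leq L(X)+2\delta.\]
Therefore $\Exc(\Xtr)\leq2\delta+\E\sup_{X\in\Ball_S}(L(X)-\Lhat(X))$.

Draw an independent copy $S'=(z'_t)$ of $S$. For $z=(i,j,y)$, write $\ell_X(z)=\ell(X_{ij},y)$. Let $w(z)=1$ if the two samples together have at most $16sa_i$ observations in row $i$ and at most $16sb_j$ in column $j$, and let $w(z)=0$ otherwise.

Fix $S$ and $X\in\Ball_S$. If $X_{ij}\neq0$ and $w(z)=0$, then $(i,j)$ is bad for $S'$. Also, the restriction of $N/(8s)$ to the locations that are not bad for $S$ is admissible. So \eqref{eq:L1} gives
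\[\E_{S'}\frac1s\sum_t(1-w(z'_t))|\ell_X(z'_t)|\leq2\delta,\qquad\E_{S'}\frac1s\sum_t(1-w(z_t))|\ell_X(z_t)|\leq8\delta.\]
It follows that
\begin{align*}
\E\sup_{X\in\Ball_S}\big(L(X)-\Lhat(X)\big)&\leq10\delta+\frac1s\,\E\sup_{X\in\Ball}\sum_t\big(w(z'_t)\ell_X(z'_t)-w(z_t)\ell_X(z_t)\big)\\
&\leq10\delta+\frac2s\,\E\sup_{X\in\Ball}\sum_t\nu_tw(z_t)\ell_X(z_t)\\
&\leq10\delta+\frac2s\,\E\sup_{X\in\Ball}\sum_t\nu_tw(z_t)X_{i_tj_t}.
\end{align*}
The second step holds because exchanging $z_t$ with $z'_t$ does not change the function $w$. The third is the contraction principle: applying $1$-Lipschitz functions to the coordinates does not increase the expected supremum of a Rademacher sum \cite{BLM}. Given $S$ and $S'$, Lemma \ref{lem:regular} applies to the locations with $w(z_t)=1$. Together with \eqref{eq:hull2}, this proves $\Exc(\Xtr)\lesssim\Phi$.

\paragraph{The untrimmed estimator} Ordinary symmetrization and contraction give
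\[\Exc(\Xerm)\leq\frac2s\,\E\sup_{X\in\Ball}\sum_t\nu_tX_{i_tj_t}.\]
By Lemma \ref{lem:regular}, the locations that are not bad contribute $\lesssim\Phi$. By \eqref{eq:L1}, the bad locations contribute at most $4n\delta$. If $s\geq n\log n$, this is $\lesssim e^{-s/n}\leq\Phi$, as claimed.

For general $s$, let $\Lambda_{ij}=\max\{N_{i\bullet}/a_i,\,N_{\bullet j}/b_j\}$, so that $(i,j)$ is bad exactly when $\Lambda_{ij}>8s$. At bad locations put
\[Q_{ij}=N_{ij}/\Lambda_{ij},\qquad T_{ij}=\exp\big(\Lambda_{ij}/(4n)\big),\]
and elsewhere put $Q_{ij}=0$ and $T_{ij}=1$. Then $Q$ is admissible. Define
\[K=1+\sum_{i\text{ overloaded}}a_ie^{N_{i\bullet}/2}+\sum_{j\text{ overloaded}}b_je^{N_{\bullet j}/2}.\]
An overloaded row has $N_{i\bullet}/2\leq N_{i\bullet}-4sa_i$, and similarly for columns, so $\E K\leq3$ by \eqref{eq:mgf}. At a bad location, either row $i$ is overloaded and $T_{ij}\leq e^{N_{i\bullet}/2}$, or column $j$ is overloaded and $T_{ij}\leq e^{N_{\bullet j}/2}$. Hence $\sum_{ij}Q_{ij}T_{ij}\leq K$ and $T_{ij}\leq2nK$, and Lemma \ref{lem:weights} applies with $q=n$.

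By the definition of $\Phi'$, the quantity $\frac sn\Phi'\sqrt{\alpha(T)\beta(T)}$ is at least $\log(eT)$ if $T\leq n$, and at least $\frac Tn\log(en)$ if $T>n$. In both cases it is at least $\log T$. By Cauchy--Schwarz and Lemma \ref{lem:weights}, for all $u\in U_\phi$ and $v\in V_\psi$,
\[\frac1s\sum_{(i,j)\text{ bad}}N_{ij}|u_iv_j|=\frac{4n}s\sum_{ij}Q_{ij}\log(T_{ij})|u_iv_j|\leq4\Phi'\sum_{ij}Q_{ij}\sqrt{\alpha(T_{ij})\beta(T_{ij})}\,|u_iv_j|\leq8K\Phi'.\]
By \eqref{eq:hull2}, the bad locations contribute $\lesssim\Phi'$. This proves the theorem.\qed

\subsection{Proof of Lemma \ref{lem:regular}}

Let $g_{ij}$ be independent standard Gaussians, and define
\[D(\phi,\psi)=\max_{1/m\leq x\leq1}\frac{x^2\,(n+m\log(1/x))}{\phi(x)\psi(x)}.\]
We use the following estimate, proved in Section \ref{sec:gauss}.

\begin{lemma}\label{lem:gauss}
For all profiles $\phi,\psi$ and every admissible $Q$,
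\[\E\sup_{u\in U_\phi,\,v\in V_\psi}\sum_{ij}\sqrt{Q_{ij}}\,g_{ij}u_iv_j\lesssim\sqrt{D(\phi,\psi)}.\]
\end{lemma}

Let $16s\,Q_{ij}$ be the number of times that $(i,j)$ occurs in the list, so $Q$ is admissible. Replacing the signs by Gaussians costs a factor of at most $\sqrt{\pi/2}$. After grouping equal locations, Lemma \ref{lem:gauss} gives, for any profiles,
\begin{equation}\label{eq:unsat}
\frac1s\,\E\sup_{u\in U_\phi,\,v\in V_\psi}\sum_t\nu_tu_{i_t}v_{j_t}\lesssim\sqrt{D(\phi,\psi)/s}.
\end{equation}
If $s\geq n+m\log m$, the right side equals $\Phi=\Phi(\phi,\psi)$ and we are done.

Otherwise, let $x_0\in(1/m,1]$ solve $n+m\log(1/x_0)=s$. Then $x_0/\sqrt{\phi(x_0)\psi(x_0)}\leq\Phi$. Write $u\in U_\phi$ as $u'+u''$, where $u''$ keeps the entries with $u_i^2>1/\phi(x_0)$. Split $v$ in the same way using $\psi$. Then
\[uv^\top=u'v^\top+u''v'^\top+u''v''^\top.\]

We start with the last term. By \eqref{eq:choquet}, the support $I$ of $u''$ has $\phi(a(I))<\phi(x_0)$, so $a(I)<x_0$. For $x\leq x_0$ we have $x\leq\phi(x)\,x_0/\phi(x_0)$. Integrating over the level sets of $u''^2$ gives $\sum_ia_iu_i''^2\leq x_0/\phi(x_0)$, and similarly for $v''$. By Cauchy--Schwarz,
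\[\frac1s\sum_t|u''_{i_t}v''_{j_t}|=16\sum_{ij}Q_{ij}|u''_iv''_j|\leq\frac{16\,x_0}{\sqrt{\phi(x_0)\psi(x_0)}}\leq16\,\Phi.\]

For the first term, define a profile by $\phi_0(x)=(\phi(x)+\phi(x_0))/(1+\phi(x_0))$ for $x>0$. By \eqref{eq:choquet},
\[\rho_{\phi_0}(u'^2)\leq\rho_\phi(u^2)+\phi(x_0)\|u'\|_\infty^2\leq2,\]
so $u'\in\sqrt2\,U_{\phi_0}$. We claim that $D(\phi_0,\psi)\leq2s\Phi^2$. For $x\geq x_0$, this follows from $\phi_0\geq\phi/2$. For $x<x_0$, it follows from the three bounds
\[\phi_0(x)\geq\frac{\phi(x_0)}2,\qquad\psi(x)\geq\frac x{x_0}\psi(x_0),\qquad n+m\log\frac1x=s+m\log\frac{x_0}x\leq s\,\frac{x_0}x.\]
Applying \eqref{eq:unsat} to $(\phi_0,\psi)$ shows that the first term contributes $\lesssim\Phi$. Since $u''\in U_\phi$, the same argument applied to $v'$ bounds the second term.\qed

\subsection{Proof of Lemma \ref{lem:weights}}

Take a nonempty $I\subseteq[n]$ and put $x=a(I)$. We show that
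\begin{equation}\label{eq:setbound}
\sum_{i\in I}\sum_jQ_{ij}\alpha(T_{ij})\leq2K\phi(x).
\end{equation}
Note that $\sum_{i\in I}\sum_jQ_{ij}\leq x$. Suppose first that $x\geq1/q$. If $1/T\leq x$ then $\alpha(T)\leq T\phi(x)$, and otherwise $\alpha(T)=T\phi(1/T)\leq\phi(x)/x$. So $\alpha(T)\leq\phi(x)(T+1/x)$, and the left side of \eqref{eq:setbound} is at most $(K+1)\phi(x)$. If $x<1/q$, then
\[\alpha(T_{ij})\leq\max\{T_{ij},q\}\,\phi(1/q)\leq2Kq\,\phi(1/q)\leq2K\phi(x)/x,\]
which again gives \eqref{eq:setbound}. Now take $I=\{i:u_i^2>t\}$, integrate over $t$, and use \eqref{eq:choquet}. The proof for $v$ is the same.\qed

\subsection{Proof of Lemma \ref{lem:gauss}}\label{sec:gauss}

Let $e_i$ and $e'_j$ be independent exponential variables with mean one, and put
\[\zeta_i(v)=\Big(\sum_jQ_{ij}v_j^2\Big)^{1/2},\qquad\zeta'_j(u)=\Big(\sum_iQ_{ij}u_i^2\Big)^{1/2}.\]
We start from a comparison inequality, proved in Section \ref{sec:compare}.

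\begin{lemma}\label{lem:compare}
Let $Q\in\R_+^{n\times m}$, and let $U\subseteq\R^n$ and $V\subseteq\R^m$ be bounded. With all suprema taken over $u\in U$ and $v\in V$,
\begin{align*}
\E\sup\sum_{ij}\sqrt{Q_{ij}}\,g_{ij}u_iv_j\lesssim{}&\E\sup\sum_i\sqrt{e_i}\,|u_i|\,\zeta_i(v)+\E\sup\sum_j\sqrt{e'_j}\,|v_j|\,\zeta'_j(u)\\
&+\sup\|u\|_2\|\zeta(v)\|_2+\sup\|v\|_2\|\zeta'(u)\|_2.
\end{align*}
\end{lemma}

Take $U=U_\phi$ and $V=V_\psi$, and write $D=D(\phi,\psi)\geq n$. We have $\|u\|_2^2\leq2n$, $\|v\|_2^2\leq2m$ and $\|\zeta(v)\|_2,\|\zeta'(u)\|_2\leq1$. So the last two terms are $\lesssim\sqrt D$.

Define $\alpha$ and $\beta$ as in Lemma \ref{lem:weights}, with $q=m$. Then $\alpha,\beta\geq1$, and
\begin{equation}\label{eq:product}
D\,\alpha(T)\beta(T)\geq n+m\log T\qquad\text{for all }T\geq1.
\end{equation}
For $T\leq m$ this is the definition of $D$. For $T>m$, the left side is at least $(T/m)^2(n+m\log m)$, and we use $(T/m)^2\geq1+\log(T/m)$ and $n\geq m$.

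Given any numbers $T_1,\dots,T_m\geq1$, write $\alpha_j=\alpha(T_j)$, $\beta_j=\beta(T_j)$ and $K=\sum_jb_jT_j\geq1$. Then $T_j\leq2mK$. Applying Lemma \ref{lem:weights} with $T_{ij}=T_j$, once to $Q$ and once to $ab^\top$, gives
\begin{equation}\label{eq:twosums}
\sum_{ij}Q_{ij}\alpha_ju_i^2\leq2K,\qquad\sum_jb_j\beta_jv_j^2\leq2K.
\end{equation}
We make a different random choice of the $T_j$ for each of the two remaining terms.

\paragraph{The column term} Let $T_j=\exp(e'_j/2)$, so $\E K=2$. By \eqref{eq:product}, $e'_j\leq2D\alpha_j\beta_j/m\leq4Db_j\alpha_j\beta_j$. By Cauchy--Schwarz and \eqref{eq:twosums},
\[\sum_j\sqrt{e'_j}\,|v_j|\,\zeta'_j(u)\leq2\sqrt D\,\Big(\sum_jb_j\beta_jv_j^2\Big)^{1/2}\Big(\sum_{ij}Q_{ij}\alpha_ju_i^2\Big)^{1/2}\leq4K\sqrt D.\]

\paragraph{The row term} Let $\pi_{ij}=Q_{ij}/a_i$, so that $\sum_i\pi_{ij}\leq2nb_j$. For $T\geq1$, define
\[W_j(T)=\sum_ie_i\min\{\pi_{ij},1/\alpha(T)\}.\]
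For $x\in[0,1]$ we have $\E\exp(xe_i/2)=(1-x/2)^{-1}\leq\exp(x)$. Hence $\E\exp(\alpha(T)W_j(T)/2)\leq\exp(2nb_j\alpha(T))$. Using Markov's inequality, then $n\leq D\beta(T)$, and then \eqref{eq:product} with $b_j\geq1/(2m)$, we get
\[\PP\big(W_j(T)>16Db_j\beta(T)\big)\leq\exp\big(-6Db_j\alpha(T)\beta(T)\big)\leq T^{-3}.\]
Let $T_j$ be the first $T\in\{1,2,4,\dots\}$ with $W_j(T)\leq16Db_j\beta(T)$. Then $\E T_j\leq1+\sum_{h\geq0}2^h8^{-h}\leq3$, so $\E K\leq3$.

Set $\theta_i=1+\sum_j\pi_{ij}\alpha_j$. Then $\pi_{ij}/\theta_i\leq\min\{\pi_{ij},1/\alpha_j\}$, so
\[\sum_ie_i\pi_{ij}/\theta_i\leq W_j(T_j)\leq16Db_j\beta_j.\]
By Cauchy--Schwarz and \eqref{eq:twosums},
\[\sum_i\sqrt{e_i}\,|u_i|\,\zeta_i(v)\leq\Big(\sum_ia_i\theta_iu_i^2\Big)^{1/2}\Big(\sum_jv_j^2\sum_i\frac{e_i\pi_{ij}}{\theta_i}\Big)^{1/2}\leq\sqrt{1+2K}\,\sqrt{32DK}\leq10K\sqrt D.\]
In both terms $K$ does not depend on $u$ or $v$. Taking suprema and expectations completes the proof.\qed

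\subsection{Proof of Lemma \ref{lem:compare}}\label{sec:compare}

The idea of comparing with the process $\sum_ig_iu_i\zeta_i(v)$ is due to van Handel \cite{vH}, who also observed that its increments can be too small. We enlarge them by using a separate Gaussian for each dyadic value of $|u_i|/\zeta_i(v)$. Sharp bounds for the left side are known for Euclidean balls \cite{LvHY} and for a range of $\ell_p$ balls \cite{LS}, but we need other sets here.

It suffices to treat finite $U$ and $V$. For $x>0$, let $\bar x$ be the least integer power of two with $\bar x\geq x$, and let $\bar0=0$. Replace each $u\in U$ by all the vectors $(\pm\overline{|u_i|})_i$, and do the same for $V$. The original sets lie in the convex hulls of the new ones, so the left side does not decrease. The right side grows by a factor of at most four. We may therefore assume that every coordinate is zero or a signed power of two.

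Let $Z(u,v)=\sum_{ij}\sqrt{Q_{ij}}\,g_{ij}u_iv_j$. The difference $u_iv_j-\tilde u_i\tilde v_j$ vanishes unless $u_i\neq\tilde u_i$ or $v_j\neq\tilde v_j$, and its square is at most $2(u_i^2v_j^2+\tilde u_i^2\tilde v_j^2)$. Thus
\begin{multline}\label{eq:increment}
\E\big(Z(u,v)-Z(\tilde u,\tilde v)\big)^2\leq2\sum_{i:u_i\neq\tilde u_i}\big(u_i^2\zeta_i(v)^2+\tilde u_i^2\zeta_i(\tilde v)^2\big)\\+2\sum_{j:v_j\neq\tilde v_j}\big(v_j^2\zeta'_j(u)^2+\tilde v_j^2\zeta'_j(\tilde u)^2\big).
\end{multline}

Take independent standard Gaussians $G_{i,l}$, for $i\in[n]$ and $l\in\mathbb Z$. Define
\[H_i(u,v)=u_i\,\overline{\zeta_i(v)}\;G_{i,l},\qquad\text{where}\quad2^l=|u_i|\big/\overline{\zeta_i(v)},\]
with $H_i(u,v)=0$ if $u_i\zeta_i(v)=0$. Suppose that $u_i\neq\tilde u_i$, and write $c=u_i\overline{\zeta_i(v)}$ and $\tilde c=\tilde u_i\overline{\zeta_i(\tilde v)}$. We claim that
\begin{equation}\label{eq:separate}
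\E\big(H_i(u,v)-H_i(\tilde u,\tilde v)\big)^2\geq\tfrac12(c^2+\tilde c^2).
\end{equation}
This is clear if $c\tilde c\leq0$ or if the two values of $l$ differ. In the remaining case, $u_i$ and $\tilde u_i$ have the same sign and $c/\tilde c=(u_i/\tilde u_i)^2$. This ratio is at least $4$ or at most $1/4$, so $(c-\tilde c)^2\geq\frac9{17}(c^2+\tilde c^2)$.

Let $H=\sum_iH_i$, and define $H'$ in the same way from the columns, with independent Gaussians. By \eqref{eq:increment} and \eqref{eq:separate}, each increment of $2(H+H')$ has at least the variance of the corresponding increment of $Z$. The Sudakov--Fernique inequality \cite[Theorem 13.3]{BLM} says that centered Gaussian processes ordered in this way have ordered expected suprema. So
\[\E\sup Z\leq2\,\E\sup H+2\,\E\sup H'.\]

To bound $\E\sup H$, let $\lambda$ be an integer power of two, and set
\[\xi_i=\sup_{l\in\mathbb Z}\big(|G_{i,l}|-\lambda2^l-(\lambda2^l)^{-1}\big)_+.\]
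The $\xi_i$ are independent, and for $t\geq0$,
\[\PP(\xi_i>t)\leq\sum_{l\in\mathbb Z}e^{-(t+2^{|l|})^2/2}\leq e^{-t^2/2}\sum_{l\in\mathbb Z}e^{-4^{|l|}/2}\leq e^{-t^2/2}.\]
So we can couple them with the $e_i$ in such a way that $\xi_i\leq\sqrt{2e_i}$. By the choice of $l$ in $H_i$, and since $\overline{\zeta_i}\leq2\zeta_i$,
\[H(u,v)\leq2\sum_i\xi_i|u_i|\,\zeta_i(v)+\lambda\|u\|_2^2+4\lambda^{-1}\|\zeta(v)\|_2^2.\]
Choose $\lambda$ within a factor of two of $\sup\|\zeta(v)\|_2/\sup\|u\|_2$. (If either supremum is zero, then $H=0$.) This gives the first and third terms in the lemma. The same argument for $H'$ gives the other two.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:B}

\paragraph{The sampling distribution} Let $q=\lfloor n/m\rfloor$, so $n/2\leq qm\leq n$. Choose disjoint sets $G_1,\dots,G_m$ of $q$ rows each. A row $i\in G_j$ has $p_{ij}=1/n$ and no other mass. Each remaining row has $p_{ij}=1/(nm)$ for all $j$. Both marginals are uniform.

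\paragraph{Amplitudes and profiles} Let $H=\lfloor\log_4m\rfloor\geq1$. For $h\in[H]$, put
\[x_h=4^{-h},\qquad m_h=\lfloor mx_h\rfloor\geq mx_h/2,\qquad\Omega_h=x_h\,\omega(x_h).\]
Fix disjoint column sets $J_h$ of sizes $m_h$, and disjoint row sets $I_h$ of sizes $qm_h$. Define
\[\mathcal K=\big\{w\in\R^H:\text{ for some }r\in\Rs\text{ and }c\in\Cs,\ \ w_h\leq\sqrt{r(I_h)c(J_h)}\ \ \forall h\big\}.\]
This set is closed and bounded above, and it is convex because the geometric mean is concave. It contains a neighborhood of zero, since symmetric sets contain the uniform weights. Let $\Sigma>0$ be the least number with $\Omega/\Sigma\in\mathcal K$, and let $M$ be the outer normal of a supporting hyperplane at this boundary point. Since $\mathcal K$ is closed under decreasing coordinates, $M\in\R_+^H$. After rescaling $M$,
\begin{equation}\label{eq:dual}
\sum_hM_h\Omega_h=\Sigma,\qquad\sum_hM_h\sqrt{r(I_h)c(J_h)}\leq1\quad\text{for all }r\in\Rs,\ c\in\Cs.
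\end{equation}

Take $r^*$ and $c^*$ witnessing $\Omega/\Sigma\in\mathcal K$. Let $\phi(l/n)$ be the sum of the $l$ largest entries of $r^*$, and interpolate linearly. Then $\phi$ is a profile, and $\Rs_\phi$ is the set of vectors majorized by $r^*$. This is the convex hull of the permutations of $r^*$, so $\Rs_\phi\subseteq\Rs$. Define $\psi$ from $c^*$ in the same way. Since $|I_h|\leq nx_h$ and $|J_h|\leq mx_h$, we have $\Omega_h\leq\Sigma\sqrt{\phi(x_h)\psi(x_h)}$ for all $h$.

Every $x\in[1/m,1]$ is within a factor of four of some $x_h$. Moving from $x_h$ to $x$ multiplies $x/\sqrt{\phi(x)\psi(x)}$ by at most $4$, and $\omega$ by at most $2$. Hence $\Phi(\phi,\psi)\leq8\Sigma$, and it remains to prove a lower bound of order $\Sigma$.

\paragraph{A random label distribution} For each $h$ with $M_h>0$, set aside $m_h$ blocks of $2^h$ columns, which we call blocks of level $h$. All blocks can be disjoint, because $\sum_hm_h2^h\leq m$. Independently in each block, choose one \emph{active} column uniformly at random. Also choose independent uniform signs $\sigma_1,\dots,\sigma_n$.

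Let $\eps_h=\omega(x_h)/20$. For a column $j$ in a block of level $h$, and for $i\in G_j$, the label at $(i,j)$ has distribution
\[\PP(y=0)=\frac{\eps_h}2,\qquad\PP(y=\pm M_h)=\frac12\Big(1-\frac{\eps_h}2\pm\mu_i\Big),\qquad\mu_i=\begin{cases}\eps_h\sigma_i&\text{if $j$ is active,}\\0&\text{otherwise.}\end{cases}\]
All other labels are zero. We may assume that the estimator lies in $[-M_h,M_h]$ at these locations and is zero elsewhere, since clipping it does not increase the absolute loss. For $|x|\leq M_h$,
\begin{equation}\label{eq:entryrisk}
\E\big(|y-x|-|y|\big)=\frac{\eps_h}2|x|-\mu_ix.
\end{equation}

Let $X^*_{ij}=\sigma_iM_h$ when $j$ is active at level $h$ and $i\in G_j$, and let $X^*_{ij}=0$ otherwise. The nonzero columns of $X^*$ have disjoint supports. So for $r\in\Rs$ and $c\in\Cs$,
\[\norm{\diag(r)^{1/2}X^*\diag(c)^{1/2}}_{\mathrm{tr}}=\sum_hM_h\sum_{j\text{ active at level }h}\sqrt{r(G_j)\,c_j}\leq1,\]
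by Cauchy--Schwarz within each level, permutation invariance and \eqref{eq:dual}. Thus $X^*\in\Ball$.

\paragraph{The error in one block} Fix a block of level $h$, with active column $J$. By \eqref{eq:entryrisk}, it contributes $-q\eps_hM_h/(2n)$ to $L(X^*)$. For each column $j$ of the block, let $t_j=(qM_h)^{-1}\sum_{i\in G_j}|\widetilde X_{ij}|\in[0,1]$. The expected contribution of the block to $L(\widetilde X)$ is $-\Gamma q\eps_hM_h/n$, where
\[\Gamma=\E\Big[\frac1{qM_h}\sum_{i\in G_J}\sigma_i\widetilde X_{iJ}-\frac12\sum_jt_j\Big].\]
We show that $\Gamma\leq1/4$. The Kullback--Leibler divergence of a label with $\mu_i=\pm\eps_h$ from a label with $\mu_i=0$ is at most their $\chi^2$ divergence, which is $\eps_h^2/(1-\eps_h/2)\leq2\eps_h^2$. Also $s\eps_h^2\leq(n+2mh)/400$.

Suppose first that $h\leq2q$, so that $s\eps_h^2\leq n/80$. Condition on the active columns, take $i\in G_J$, and condition on all signs except $\sigma_i$. For either value of $\sigma_i$, the law of the sample has divergence at most $2s\eps_h^2/n\leq1/40$ from its law with $\mu_i=0$. By Pinsker's inequality, the two laws are within total variation distance $2\sqrt{1/80}<1/4$ of each other. Hence $\E[\sigma_i\widetilde X_{iJ}]\leq M_h/4$, and $\Gamma\leq1/4$.

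Now suppose that $h>2q$. Then $h\geq3$ and $n\leq mh$. Condition on all signs and on the other blocks. Let $P$ be the joint law of $J$ and the sample. Let $P_0$ be their joint law when $\mu$ is set to zero throughout this block, so that $J$ is independent of the sample under $P_0$. Then
\[\KL(P\|P_0)\leq2s\eps_h^2q/n\leq2s\eps_h^2/m\leq3h/200.\]
Put $\lambda=h\log2>2$ and $F=\lambda t_J-\sum_jt_j$. Convexity gives $e^{\lambda t}\leq1+2^ht$ on $[0,1]$. Therefore
\[2^{-h}\sum_je^{\lambda t_j}\leq1+\sum_jt_j\leq\exp\Big(\sum_jt_j\Big),\]
and so $\E_{P_0}e^F\leq1$. The variational inequality $\E_PF\leq\KL(P\|P_0)+\log\E_{P_0}e^F$ now yields
\[\Gamma\leq\E\Big[t_J-\frac1\lambda\sum_jt_j\Big]\leq\frac{3}{200\log2}<\frac14.\]

\paragraph{Conclusion} Summing over the blocks, and using $m_hq/n\geq x_h/4$,
\[\E\big[L(\widetilde X)-L(X^*)\big]\geq\sum_hm_h\,\frac{q\eps_hM_h}{4n}\geq\frac1{320}\sum_hM_h\Omega_h=\frac\Sigma{320}\geq\frac{\Phi(\phi,\psi)}{2560}.\]
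Some choice of active columns and signs gives at least this excess error.

Finally, suppose that $\Rs=\Rs_{\phi_1}$ and $\Cs=\Cs_{\psi_1}$. Since $r^*\in\Rs_{\phi_1}$, we have $\phi(l/n)\leq\phi_1(l/n)$ for all $l$. For $x\geq1/m$, taking $l=\lceil nx\rceil\leq2nx$ gives $\phi(x)\leq2\phi_1(x)$. In the same way $\psi(x)\leq2\psi_1(x)$. Hence $\Phi(\phi_1,\psi_1)\leq2\Phi(\phi,\psi)$.\qed

\section{Proofs of Corollaries \ref{cor:gamma} and \ref{cor:critical}}

We use $\omega(x)\leq\sqrt{(n/s)\log(e/x)}$ and $x\log(e/x)\leq1$. These imply $x\,\omega(x)\leq\sqrt{n/s}$.

\paragraph{Corollary \ref{cor:gamma}} For $\phi(x)=\psi(x)=\min\{1,\gamma x\}$, we have $x/\phi(x)=\max\{x,1/\gamma\}$. Hence
\[\Phi=\max\big\{\sqrt{n/s},\ \omega(1/m)/\gamma\big\}\asymp\sqrt{\frac ns}+\frac1\gamma\min\bigg\{1,\sqrt{\frac{m\log m}s}\bigg\},\qquad\Phi'\leq\frac ns\Big(1+\frac{\log(en)}\gamma\Big).\]
For $\phi(x)=\psi(x)=x^{1-\tau}$, the bound $x^\tau\log(1/x)\leq1/\tau$ gives $\Phi\leq\sqrt{(n+m/\tau)/s}$ and $\Phi'\leq(n/s)(1+1/\tau)$. All the claims now follow from Theorems \ref{thm:upper} and \ref{thm:lower}.\qed

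\paragraph{Corollary \ref{cor:critical}} We have $\Phi(\phi_\star,\phi_\star)=\sqrt{n/s}$, which gives the first claim. In the converse, $\omega(x)=\sqrt{(n/s)\log(e/x)}$ on $[1/n,1]$. So Theorem \ref{thm:lower} provides profiles with $\Rs_\phi,\Rs_\psi\subseteq\Rs$ and
\[\phi_\star\lesssim A\sqrt{\phi\psi}\leq A(\phi+\psi)/2\qquad\text{on }[1/n,1].\]
By \eqref{eq:choquet}, $\rho_{\phi_\star}(f)\lesssim A\sup_{r\in\Rs}\sum_ir_if_i$ for every $f\in\R^n_+$. Apply this to both factors in \eqref{eq:factor}.\qed

\section{Proof of Proposition \ref{prop:fixed}}

In both parts $p$ is supported on the diagonal, so $a=b$. Write $N_i=N_{ii}$, $d=s/n$ and $\phi(x)=\min\{1,\gamma x\}$. The trace norm of a matrix is at least the $\ell_1$ norm of its diagonal. Taking $c=r$ therefore gives
\begin{equation}\label{eq:diag}
\norm{X}_{(\Rs,\Cs)}\geq\rho_\phi\big(|X_{11}|,\dots,|X_{nn}|\big).
\end{equation}
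Equality holds for diagonal $X$, since $\sqrt{r_ic_i}\leq(r_i+c_i)/2$. By \eqref{eq:L1}, the centered loss of $X\in\Ball$ at an entry with $Y_{ii}=2n$ is $-X_{ii}$. Since $L(\Xerm)\geq\inf_\Ball L$ always, it suffices to bound this difference from below on an event of probability at least $1/2$.

\paragraph{Part (a)} Let $\eps=\frac1{100}\sqrt{\log(n)/d}\leq\frac1{100}$ and $q=\lfloor\sqrt n/2\rfloor$. Take $p_{11}=(1+\eps)/n$, $p_{nn}=(1-\eps)/n$, and $p_{ii}=1/n$ otherwise. Let $Y_{ii}=2n$ for $i\leq q$, and let all other entries of $Y$ be zero.

Since $\gamma a([q])\leq1$, \eqref{eq:diag} gives $\gamma\sum_{i\leq q}a_i|X_{ii}|\leq1$ on $\Ball$. For each $i\leq q$, the matrix with the single entry $X_{ii}=1/(\gamma a_i)$ belongs to $\Ball$. In particular,
\[\inf_\Ball L\leq-\frac{1+\eps}{\gamma(1+\eps/2)}\leq-\frac{1+\eps/3}\gamma.\]
The estimator $\Xerm$ maximizes $\sum_{i\leq q}N_iX_{ii}-\sum_{i>q}N_i|X_{ii}|$, and the maximum value is $\max_{i\leq q}N_i/(\gamma a_i)$. If $N_i>N_1$ for some $2\leq i\leq q$, then index $1$ does not attain this value, which forces $\Xerm_{11}=0$. In that case $L(\Xerm)\geq-1/\gamma$, and the excess is at least $\eps/(3\gamma)$.

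It remains to show that this event is likely. By Chebyshev's inequality, $\PP(N_1\geq(1+2\eps)d)\leq2/(\eps^2d)$, which tends to zero as $n$ grows. Next, a binomial variable with mean $d$ and success probability at most $1/2$ is at least $(1+\eta)d$ with probability at least $\exp(-9\eta^2d)$, provided that $0<\eta\leq1/2$ and $\eta^2d\geq3$ \cite{KY}. With $\eta=2\eps$, this gives $\PP(N_i\geq(1+2\eps)d)\geq n^{-1/100}$ for $2\leq i\leq q$. Multinomial counts satisfy $\PP(N_i\leq c_i\ \forall i)\leq\prod_i\PP(N_i\leq c_i)$ \cite{Mallows}. So all of $N_2,\dots,N_q$ fall below $(1+2\eps)d$ with probability at most $(1-n^{-1/100})^{q-1}$, which also tends to zero.

\paragraph{Part (b)} Take $p_{ii}=1/n$ and $Y_{ii}=2n$ for all $i$. The identity matrix is in $\Ball$, so $\inf_\Ball L\leq-1$. Let $\Theta=\max_{I\neq\emptyset}N(I)/\phi(a(I))$. When at least $n$ balls are thrown uniformly into $n$ bins, the largest load exceeds $\log n/(2\log\log n)$ with probability tending to one \cite{RS}. On this event $\max_iN_i>\gamma d$, so $\Theta>s$. Every maximizing set $I$ then has $\phi(a(I))<1$, that is, $a(I)=\phi(a(I))/\gamma$.

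Let $I_t=\{i:\Xerm_{ii}>t\}$. The matrices $\diag(\mathbf 1_I)/\phi(a(I))$ belong to $\Ball$, so by \eqref{eq:choquet} and \eqref{eq:diag},
\[\Theta\leq\sum_iN_i\Xerm_{ii}\leq\int_0^\infty N(I_t)\,dt\leq\Theta\int_0^\infty\phi(a(I_t))\,dt\leq\Theta.\]
Thus for almost every $t>0$, the set $I_t$ is empty or maximizing. It follows that
\[-L(\Xerm)\leq\int_0^\infty a(I_t)\,dt\leq\frac1\gamma\leq\frac12.\]
The excess is therefore at least $1/2$ on an event of probability at least $1/2$.\qed

\end{document}
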